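# THE REGRET OF BAYES PREDICTION FOR DISTRIBUTIONS WITH BOUNDED MONOTONE FAILURE RATE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** The question studied here arises from the construction of the maximum likelihood estimator (MLE) in Prakasa Rao [12], where $\prod f(X_i)$ is maximized over distributions whose failure rate $r$ is monotone and bounded. We ask how nearly this maximum can be matched by averaging the likelihood against a prior.

Fix $0<m<M<\infty$, put $V=\log(M/m)$, and let $\hat L(x)$ be the maximum of the likelihood of a sample $x$ of size $n$ over increasing failure rates (IFR) with $m\le r\le M$. A density $q$ on the sample space is a rule for predicting the $n$ lifetimes in turn, and its *regret* at $x$ is $\log(\hat L(x)/q(x))$. We show that no prior has the minimax order of regret, and we find the regret of the best prior with its exact constant.

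(a) Some density has regret at most $\frac32(V^2n)^{1/3}+V+\log n$ at every sample.

(b) Say that a sample is within $\varepsilon$ of a distribution if the observed and expected numbers of failures differ by at most $n\varepsilon$ in every age interval. Let $\varepsilon_n$ be bounded, with $n^{2/3}\varepsilon_n\to\infty$. On the samples within $\varepsilon_n$ of some member of the family, the least maximum regret of a Bayes mixture is asymptotic to

$$\min\Big\{Vn\varepsilon_n,\ \Big(\frac{V^2n\log^2n}{32}\Big)^{1/3}\Big\}.$$

The full logarithmic penalty is thus incurred at a distance of order $(\log n/n)^{2/3}$, far inside the distance $n^{-1/2}$ of a random sample from its own distribution.

(c) Let $F$ belong to the family, with $r$ continuously differentiable and not constant, and let $(\log n/n)^{2/3}\ll\varepsilon_n\ll1$. On the samples within $\varepsilon_n$ of $F$, the least maximum regret of a Bayes mixture is asymptotic to $\frac14(\log n)^{2/3}\int dr/\sigma_n$. Here $\sigma_n=\{r'r^2/(2nf)\}^{1/3}$ is the scale of the MLE in the limit theorem of [12].

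These statements concern the worst sample in a set, not a typical sample. The bound $m>0$, which is absent in [12], is needed because otherwise no density has bounded regret.

The MLE is due to Grenander [5] and Marshall and Proschan [10]. Shtarkov [14] showed that the normalized maximum likelihood minimizes the maximum regret. For multinomial models, and for regular exponential families on compact interior parameter sets, priors of Jeffreys type attain this minimum up to $o(1)$; see Xie and Barron [16] and Grünwald [7]. Cesa-Bianchi and Lugosi [2] pointed out a suboptimality of Bayesian weighted averages, and Ryabko [13] constructed a class for which every prior has linear regret.

For monotone models the closest work is by Kotłowski, Koolen and Malek [9]. In online isotonic regression they obtained regret $O(n^{1/3}\log^{2/3}n)$ by averaging over a net, and a lower bound of order $n^{1/3}$. Hore, Wang and Ramdas [8] obtained $O(\sqrt{n\log n})$ for bounded monotone densities, under conditions on the sample. To our knowledge it has not been shown for a shape-restricted model that every prior must lose such a logarithmic factor. The main results are (b) and (c). Statement (a) is only the benchmark, and its Gaussian analogue follows from Mourtada [11] and Gao and Vitale [4].

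Section 2 gives definitions and properties of the likelihood, and Section 3 proves (a). Priors are constructed in Section 4, and a lower bound for all priors is proved in Section 5. The IFR theorems are obtained in Section 6. Decreasing failure rates (DFR) are treated in Section 7.

**2. Some definitions and properties of the likelihood.** Let $\mathscr F$ be the class of distributions on $[0,\infty)$ whose failure rate $r$ is nondecreasing and right-continuous, with values in $[m,M]$. Write $R(y)=\int_0^yr$, $f=re^{-R}$ and $\theta=\log(r/m)$, adding the distribution as a subscript when necessary.

A sample is any point $x\in(0,\infty)^n$. Its order statistics are $X_1\le\dots\le X_n$, its mean is $\bar x$, and its empirical distribution function is $F_n$. Put $L(F)=\prod f(x_i)$ and $\hat L=\sup_{\mathscr F}L(F)$. A prior $\pi$ is a probability measure on $\mathscr F$ for which each $r_F(y)$ is measurable, and $q_\pi=\int L(F)\,\pi(dF)$. For a set $\Omega$ of samples define

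$$B(\Omega)=\inf_\pi\ \sup_{x\in\Omega}\ \log\frac{\hat L(x)}{q_\pi(x)}.\tag{2.1}$$

The prior may therefore depend on $n$ and on $\Omega$. Throughout,

$$c_n=(n\log^2n/32)^{1/3},$$

and $C$ denotes constants which do not depend on $n$ or on the sample.

Let $N(I)$ count the $x_i$ in $I$, and let $Y(y)=N(y,\infty)$. Define

$$U_F(I)=N(I)-\int_IYr\,dy,\qquad d(x,F)=n^{-1}\sup_I|U_F(I)|,\tag{2.2}$$

the supremum being over intervals. Put $\Omega_n(F,\varepsilon)=\{x:d(x,F)\le\varepsilon\}$ and $\Omega_n(\varepsilon)=\bigcup_{F\in\mathscr F}\Omega_n(F,\varepsilon)$. For a random sample from $F$, the process $U_F[0,y]$ is a martingale of variance at most $n$, so that $d=O_p(n^{-1/2})$.

The equation $u(y)+\int_0^yur=g(y)$ has the solution

$$u(y)=g(y)-\int_0^yg(s)r(s)e^{R(s)-R(y)}\,ds.\tag{2.3}$$

It holds with $u=n(F_n-F)$ and $g(y)=U_F[0,y]$. From this, and from (2.2) with $I=[0,\infty)$, we get

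$$\sup|F_n-F|\le2d(x,F),\qquad \bar x\le(1+d(x,F))/m.\tag{2.4}$$

We shall work with the inverse of the failure rate, as Groeneboom [6] did for densities. For real $z$ and $0\le t\le\infty$ put

$$t_z(F)=\inf\{y\ge0:\theta(y)\ge z\},\qquad K_z(t)=N[t,\infty)-me^z\int_t^\infty Y,\qquad K_z^*=\sup_tK_z(t).$$

**Lemma 2.1.** (i) *Let $z\mapsto s_z\in[0,\infty]$ be measurable on $(0,V)$, and define $G\in\mathscr F$ by $\theta_G(y)=\operatorname{Leb}\{z:s_z\le y\}$. Then*

$$\log\frac{\hat L}{L(G)}\le\int_0^V[K_z^*-K_z(s_z)]\,dz.$$

(ii) *For $F\in\mathscr F$ we have $K_z^*-K_z(t_z(F))\le n\,d(x,F)$. Hence $\log(\hat L/L(F))\le Vn\,d(x,F)$.*

**Proof.** We have $\theta(y)=\int_0^V1\{t_z\le y\}\,dz$ and $r(y)=m+\int_0^Vme^z1\{t_z\le y\}\,dz$. Since $\sum R(x_i)=\int Yr$, it follows that

$$\log L(F)=n\log m-mn\bar x+\int_0^VK_z(t_z(F))\,dz.\tag{2.5}$$

As $e^z$ is increasing, $r_G(y)\le m+\int_0^Vme^z1\{s_z\le y\}\,dz$. Thus $\log L(G)$ is at least the right side of (2.5) with $s_z$ in place of $t_z(F)$. This gives (i).

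If $t<t_z$, then $r<me^z$ on $[t,t_z)$, so $K_z(t)-K_z(t_z)\le U_F[t,t_z)$. If $t>t_z$, then $r\ge me^z$ on $[t_z,t)$, so the same difference is at most $-U_F[t_z,t)$. This gives (ii). ∎

As in [12], let $\Phi_n(j/n)=n^{-1}\int_0^{X_j}Y$ for $1\le j\le n$, and let $\hat\Phi_n$ be the concave majorant of these points. Write its slope on $(j/n,(j+1)/n)$ as $(me^{\zeta_j})^{-1}$. Then $\zeta_1\le\dots\le\zeta_{n-1}\le\infty$, and $me^{\zeta_j}$ is the MLE of $r(X_j)$ when no bounds are imposed. Put

$$j(z)=1+\#\{j:\zeta_j<z\},\qquad\hat t_z=X_{j(z)}.$$

**Lemma 2.2.** *The point $\hat t_z$ maximizes $K_z$. For all $z,z'$,*

$$K_z^*-K_z(\hat t_{z'})\le\sum|e^{z-\zeta_j}-1|,\tag{2.6}$$

*the sum being over the $\zeta_j$ in the closed interval between $z$ and $z'$. For $u<v$ we have $N[\hat t_u,\hat t_v)=\#\{j:u\le\zeta_j<v\}$.*

**Proof.** Let $k_z(j)=n-j+1-nme^z[\Phi_n(1)-\Phi_n(j/n)]$. Then $K_z(X_j)\ge k_z(j)$, with equality exactly when $j$ is the first index at which the value $X_j$ occurs. Moving $t\le X_n$ up to the first order statistic in $[t,\infty)$ does not decrease $K_z(t)$, and $K_z=0$ beyond $X_n$. Hence $K_z^*=\max_jk_z(j)$.

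Replacing $\Phi_n$ by $\hat\Phi_n$ gives a majorant of $k_z$. Its increments are $e^{z-\zeta_j}-1$, so it is largest at $j(z)$. It agrees with $k_z$ at every $j(z')$, because these indices are vertices of $\hat\Phi_n$. This proves the first assertion and (2.6). It also shows that $K_z(X_{j(z)})=k_z(j(z))$, so $j(z)$ is a first index. The last assertion follows. ∎

**Lemma 2.3.** *Let $X$ have distribution $F\in\mathscr F$, and let $\gamma>0$. If $d(x,F)\le\varepsilon$ and $u<v$, then*

$$n^{-1}\#\{j:u\le\zeta_j<v\}\le P\{u-\gamma\le\theta(X)<v+\gamma\}+\Big(4+\frac2{1-e^{-\gamma}}\Big)\varepsilon.$$

**Proof.** Cover $[\hat t_u,\hat t_v)$ by $I=[\hat t_u,t_{u-\gamma})$, $[t_{u-\gamma},t_{v+\gamma})$ and $I'=[t_{v+\gamma},\hat t_v)$, some of which may be empty. The middle interval is handled by (2.4). Since $\hat t_u$ maximizes $K_u$,

$$N(I)\ge me^u\int_IY\ge e^\gamma\int_IYr\ge e^\gamma(N(I)-n\varepsilon).$$

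In the same way $N(I')\le e^{-\gamma}(N(I')+n\varepsilon)$. Each of the two counts is therefore at most $n\varepsilon/(1-e^{-\gamma})$. ∎

**3. Prediction without a prior for IFR.** Let $S_n=\int\hat L(x)\,dx$. The density $\hat L/S_n$ has regret $\log S_n$ at every sample. We bound $S_n$ by means of the cyclic lemma (Spitzer [15]): for almost every real vector, exactly one cyclic shift has all its initial averages at most equal to its overall average.

**Theorem 3.1.** *For every $n$, $\ \log S_n\le\frac32(V^2n)^{1/3}+V+\log n$.*

**Proof.** Put $X_0=0$ and $D_j=(n-j)(X_{j+1}-X_j)$. When there are no ties, the likelihood is maximized by a rate which equals $m$ before $X_1$, is constant between observations, and equals $M$ at $X_n$. Thus $\hat L=Me^{-mD_0}H$, where

$$H=\max\Big\{\prod_{j=1}^{n-1}\lambda_je^{-\lambda_jD_j}:\ m\le\lambda_1\le\dots\le\lambda_{n-1}\le M\Big\}.$$

The Jacobian $n!$ cancels the number of orderings, so $S_n=e^V\int H\,dD_1\cdots dD_{n-1}$.

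The maximizer consists of a block with value $m$, then $k\ge0$ blocks with distinct values in $(m,M)$, and then a block with value $M$. The two outer blocks may be empty, and each contributes at most 1 to the integral.

Consider an inner block of $j$ terms with $\sum D_i=t$. Optimality requires that its value be $\lambda=j/t$ and that all initial averages of its $D_i$ be at most $t/j$. By the cyclic lemma it contributes

$$\frac1j\,\frac{t^{j-1}}{(j-1)!}\Big(\frac jt\Big)^je^{-j}\,|dt|=b_j\frac{d\lambda}\lambda,\qquad b_j=\frac{j^je^{-j}}{j!}\le(2\pi j)^{-1/2}.$$

Integration over the $k$ ordered values gives $V^k/k!$. Given the sizes of the inner blocks, there are at most $n$ choices for the sizes of the outer ones. Hence for any $u>0$,

$$\int H\le n\sum_k\frac{V^k}{k!}\sum_{j_1+\dots+j_k\le n}b_{j_1}\cdots b_{j_k}\le n\exp\Big\{nu+V\sum_jb_je^{-ju}\Big\}\le n\exp\{nu+V(2u)^{-1/2}\}.$$

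Take $u=\frac12(V/n)^{2/3}$. ∎

**4. Some upper bounds for the regret of Bayes mixtures.** Two kinds of priors will be used. The first rounds the values of the MLE, as in [9], and locates its jumps to accuracy $n^{-2/3}$.

**Lemma 4.1.** *Fix $F\in\mathscr F$, $\mu<\infty$, and a partition of $(0,V)$ into finitely many intervals $P$. Call some of the intervals free and the rest tied, and attach a number $w_P>0$ to each free one. There are priors $\pi_n$ such that*

$$\log\frac{\hat L}{q_{\pi_n}}\le n\,d(x,F)\sum_{\rm tied}|P|+(1+o(1))\,c_n\sum_{\rm free}|P|^{2/3}w_P^{1/3}.$$

*This holds uniformly over the samples with $\bar x\le\mu$ for which at most $nw_P$ of the $\zeta_j$ lie within $n^{-1/4}$ of each free $P$.*

**Proof.** By Lemma 2.1(ii) we may suppose that some interval is free. Put

$$\Delta_P=\Big(\frac{4|P|\log n}{nw_P}\Big)^{1/3},\qquad k_P=\lceil|P|/\Delta_P\rceil+2.$$

Let $\mathscr T$ consist of the points $(1+n^{-2/3})^i-1$, $i\ge0$, which lie in $[0,n\mu]$. Its size is of order $n^{2/3}\log n$.

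The prior is described as follows. Draw $\omega$ uniformly from $[0,1]$. For $z$ in a free $P$, let $[z]$ be the nearest point of the lattice $\Delta_P(\omega+\mathbb Z)$. These points are among $k_P$ consecutive lattice points. Attach to the latter a nondecreasing sequence of $k_P$ points of $\mathscr T$, chosen uniformly and independently for the different $P$, and let $s_z$ be the point attached to $[z]$. On the tied intervals put $s_z=t_z(F)$. Finally define $G$ as in Lemma 2.1(i).

The logarithm of the number of sequences available for $P$ is at most

$$k_P\log\frac{e(|\mathscr T|+k_P)}{k_P}=(1+o(1))\frac{|P|\log n}{3\Delta_P}.\tag{4.1}$$

Given $x$ and $\omega$, retain only the choice which attaches to each lattice point $z'$ the largest point of $\mathscr T$ not exceeding $\hat t_{z'}$. By Jensen's inequality and Lemma 2.1(i), the regret is at most the sum of the quantities (4.1) and

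$$E_\omega\int_0^V[K_z^*-K_z(s_z)]\,dz.\tag{4.2}$$

Lemma 2.1(ii) bounds the part of (4.2) coming from tied intervals. Rounding $t$ down to $t'\in\mathscr T$ decreases $K_z$ by at most

$$Mn^{-2/3}(1+t')Y(t')\le M(1+\mu)n^{1/3}=o(c_n).$$

It remains to bound the integral over a free $P$ of $E_\omega[K_z^*-K_z(\hat t_{[z]})]$. Write $\Delta=\Delta_P$. The difference $[z]-z$ is uniform on $[-\Delta/2,\Delta/2]$, so $\zeta_j$ lies between $z$ and $[z]$ with probability $(\frac12-|z-\zeta_j|/\Delta)_+$. By (2.6), each $\zeta_j$ contributes at most

$$e^\Delta\int|s|\,(\tfrac12-|s|/\Delta)_+\,ds=e^\Delta\Delta^2/24,$$

and only those within $\Delta/2$ of $P$ contribute. The total for $P$ is thus at most $1+o(1)$ times

$$\frac{|P|\log n}{3\Delta}+\frac{nw_P\Delta^2}{24}=c_n|P|^{2/3}w_P^{1/3}.\qquad∎$$

The second prior is uniform on a net. We need the following theorem of Bronshtein [1]. For $0<\delta\le1$, the convex functions on $[0,1]$ which vanish at 0 and have slopes in $[0,M]$ can be divided into at most $\exp(C\delta^{-1/2})$ classes of diameter at most $\delta$ in the supremum norm.

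**Lemma 4.2.** *For large $n$ there is a prior whose regret on $\Omega_n(\varepsilon)$ is at most $Vn\varepsilon(1+C/\log n)+Cn^{1/3}$, simultaneously for all $\varepsilon\le1$.*

**Proof.** Let $k$ be the least integer with $2^k\ge2n/m$. By (2.4), $X_n\le2^k$. Write the intervals $[0,1],[1,2],\dots,[2^{k-1},2^k]$ as $[a_j,a_j+l_j]$, $0\le j\le k$, and put $\delta_j=\min(2^jn^{-2/3},k^{-2})$.

For each $j$, apply Bronshtein's theorem with $\delta=\delta_j$ to the functions $s\mapsto[R(a_j+l_js)-R(a_j)]/l_j$. The common refinement divides $\mathscr F$ into at most $\exp(C\sum\delta_j^{-1/2})\le\exp(Cn^{1/3})$ classes. Choose one member of each class, and give these members equal weights.

Suppose that $d(x,F)\le\varepsilon$, and let $G$ represent the class of $F$. Since $Y$ is nonincreasing, the second mean value theorem gives

$$d(x,G)\le\varepsilon+\frac2n\sum_jY(a_j)\,l_j\delta_j.\tag{4.3}$$

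Put $T(y)=n^{-1}\int_y^\infty Y$. Taking $I=(y,\infty)$ in (2.2) shows that $-T'\ge mT-\varepsilon$. Hence $T(y)\le(2e^{-my}+\varepsilon)/m$. For $j\ge1$ it follows that

$$n^{-1}Y(a_j)l_j\le2T(a_j/2)\le C(4^{-j}+\varepsilon),$$

and the final bound is trivial for $j=0$. By (4.3), $d(x,G)\le\varepsilon+Cn^{-2/3}+C\varepsilon/k$. Now apply Lemma 2.1(ii) to $G$. ∎

**5. A lower bound for all priors.** We shall construct samples for which a failure rate has high likelihood only if it rises inside certain narrow notches. The notches are placed at random, so that no prior can anticipate them.

Fix $F\in\mathscr F$ and nonoverlapping compact intervals $I_1,\dots,I_s\subset[0,\tau]$, on each of which $\theta$ is continuously differentiable with $\theta'>0$. Let $v_j$ be the increment of $\theta$ over $I_j$, and let $p_j=\min_{I_j}f/\theta'$. Let $a=a_n$ satisfy

$$a/n^{1/3}\to\infty,\qquad a=O(c_n).\tag{5.1}$$

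Divide each $I_j$ into $k=\lceil n^{1/3}\rceil$ equal cells, and each cell into $J=\lceil n^{1/3}/\log n\rceil$ equal parts, of length $h_j$ say. Cells and parts are open on the left and closed on the right. All cells of $I_j$ except the first and the last are called inner.

In each inner cell choose one part uniformly at random, independently of the other cells. Let $Z$ consist of the midpoints of the chosen parts, together with all points of $[0,\infty)$ not interior to any $I_j$. Define

$$\rho(y)=a\min\{1,\,2\operatorname{dist}(y,Z)/h_j\}\quad\text{for } y\in I_j,$$

and $\rho=0$ elsewhere, including at $\infty$. On an inner cell, $\rho=a$ outside the chosen part. By (5.1), the Lipschitz constant of $\rho$ is $O(n\log^{-1/3}n)=o(n)$.

All estimates below are uniform in the choice of parts. They are also uniform in the distribution $G\in\mathscr F$ which appears in them.

**Lemma 5.1.** *For large $n$ there is a sample $x$, determined by $\rho$, such that $Yr=(1+o(1))nf$ uniformly on $[0,\tau]$, and*

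$$|U_F[0,y)-\rho(y)|+|U_F[0,y]-\rho(y)|\le C\log n\qquad(0\le y\le\infty).\tag{5.2}$$

*In particular $n\,d(x,F)\le a+C\log n$.*

**Proof.** Let $\tilde N$ solve

$$\tilde N(y)=\rho(y)+\int_0^y(n-\tilde N)\,r.$$

Applying (2.3) with $u=\tilde N-nF$ and $g=\rho$, we find that $|\tilde N-nF|\le a$. Since $f$ is bounded away from zero on $[0,\tau]$, we have there

$$\tilde N'=\rho'+(n-\tilde N)r=(1+o(1))nf\quad\text{a.e.}$$

Beyond $\tau$, $n-\tilde N$ is a positive multiple of $e^{-R}$. Thus $\tilde N$ increases strictly and continuously from 0 to $n$.

Define $x_i$ by $\tilde N(x_i)=i-\frac12$. Both $N[0,y)$ and $N[0,y]$ are within $\frac12$ of $\tilde N(y)$, which gives the assertion about $Yr$. Also $x_n\le\tau+m^{-1}\log2n$. Finally,

$$U_F[0,y]-\rho(y)=N[0,y]-\tilde N(y)+\int_0^y\big(N[0,u]-\tilde N(u)\big)r(u)\,du.$$

The integral is at most $\frac12Mx_n+\frac12$ in absolute value. This proves (5.2). ∎

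Put $\phi(u)=e^u-1-u$.

**Lemma 5.2.** *At the sample of Lemma 5.1, every $G\in\mathscr F$ satisfies*

$$\log\frac{L(G)}{\hat L}\le Cn^{1/3}-\int\rho\,d\theta_G-(1-o(1))\sum_jnp_j\int_{I_j}\phi(\theta_G-\theta)\,d\theta.$$

**Proof.** Let $Q(G)=\int\phi(\theta_G-\theta)Yr\,dy$. Direct calculation gives

$$\log L(G)-\log L(F)=\int(\theta_G-\theta)\,dU_F-Q(G).$$

By (5.2), and since $\rho(0)=\rho(\infty)=0$,

$$\int\theta_G\,dU_F=VU_F[0,\infty)-\int_0^VU_F[0,t_z(G))\,dz=-\int\rho\,d\theta_G+O(\log n).$$

Thus $\log L(G)=A-Q(G)-\int\rho\,d\theta_G+O(\log n)$, where $A$ does not depend on $G$.

Define $G^*\in\mathscr F$ by letting $\theta_{G^*}(y)$ be the value of $\theta$ at the last point of $Z$ in $[0,y]$. The measure $d\theta_{G^*}$ is carried by $Z$, so $\int\rho\,d\theta_{G^*}=0$. Moreover $|\theta_{G^*}-\theta|\le Cn^{-1/3}$, and the difference vanishes beyond $\tau$. Hence $Q(G^*)\le Cn^{1/3}$.

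The lemma follows from $\hat L\ge L(G^*)$ and the inequality $Yr\ge(1-o(1))np_j\theta'$ on $I_j$. ∎

For an inner cell $\sigma$, let $\delta_\sigma$ be its mass under $d\theta_G$. Define the nonrandom quantities

$$H_j(G)=np_j\int_{I_j}\phi(\theta_G-\theta)\,d\theta+\sum_{\text{inner }\sigma\subset I_j}\min(a\delta_\sigma,\log J).$$

**Lemma 5.3.** *With $\beta_j=\min(a,c_np_j^{1/3})$, we have $H_j(G)\ge(1-o(1))\beta_jv_j$.*

**Proof.** Omit the index $j$. Call an inner cell steep if $a\delta_\sigma>\log J$, and let $\nu$ be the number of steep cells. If $\nu\log J\ge av$, there is nothing to prove. Otherwise $\nu=o(k)$ by (5.1). The remaining inner cells then form at most $\nu+1$ runs of consecutive cells, and the increments of $\theta$ over these runs add up to $v-o(1)$.

Consider a run over which $\theta$ increases by $u$ and $\theta_G$ by $\delta$. The part of the run on which $|\theta_G-\theta|\le t$ has $d\theta$-measure at most $\delta+2t$. Also $\phi(t)\ge\phi(-|t|)$, and $\phi(-t)$ increases for $t\ge0$. Therefore

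$$\int_{\rm run}\phi(\theta_G-\theta)\,d\theta\ge\Gamma((u-\delta)_+),\qquad\text{where }\ \Gamma(w)=2\int_0^{w/2}\phi(-t)\,dt.$$

We claim that, uniformly in $w\ge0$,

$$np\,\Gamma(w)+\log J\ge(1-o(1))\,c_np^{1/3}w.\tag{5.3}$$

For $w\le n^{-1/4}$ we have $\Gamma(w)=(1+o(1))w^3/24$. The inequality of the arithmetic and geometric means gives

$$\frac{npw^3}{24}+\frac{\log J}2+\frac{\log J}2\ge3w\Big(\frac{np\log^2J}{96}\Big)^{1/3}.$$

Since $\log J\sim\frac13\log n$, this proves (5.3) for such $w$. For $w\ge n^{-1/4}$, convexity shows that $n\Gamma(w)/w$ is at least a constant multiple of $n^{1/2}$, and (5.3) holds again.

The contribution of the run to $H$, increased by $\log J$, is thus at least

$$(1-o(1))\,c_np^{1/3}(u-\delta)_++a\delta\ge(1-o(1))\beta u.$$

The steep cells supply the added term $\log J$ for all runs but one. Summing over the runs gives $H\ge(1-o(1))\beta v-\log J$, which proves the lemma. ∎

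These three lemmas combine to give the lower bound.

**Theorem 5.4.** *Let $F$ and $I_1,\dots,I_s$ be as above. If $n^{2/3}\varepsilon_n\to\infty$, then*

$$B(\Omega_n(F,\varepsilon_n))\ge(1-o(1))\sum_jv_j\min(n\varepsilon_n,\,c_np_j^{1/3}).$$

**Proof.** We may assume that $n\varepsilon_n\le c_n\max_jp_j^{1/3}$, since lowering $\varepsilon_n$ to this level shrinks the set and leaves the sum unchanged. Take $a=n\varepsilon_n-n^{1/3}$. Then (5.1) holds, $a\sim n\varepsilon_n$, and the samples of Lemma 5.1 lie in $\Omega_n(F,\varepsilon_n)$ for large $n$.

Fix $G$ and an inner cell $\sigma$ whose parts have $d\theta_G$-masses $\delta_{\sigma1},\dots,\delta_{\sigma J}$. Using $\sum_l(e^{a\delta_{\sigma l}}-1)\le e^{a\delta_\sigma}-1$, we obtain

$$E\exp\Big(-\int_\sigma\rho\,d\theta_G\Big)\le\frac1J\sum_le^{-a(\delta_\sigma-\delta_{\sigma l})}\le e^{-a\delta_\sigma}+\frac1J\le2e^{-\min(a\delta_\sigma,\log J)}.$$

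The integrals over different inner cells are independent, and there are $O(n^{1/3})$ of them. Lemmas 5.2 and 5.3 therefore give

$$E\,\frac{L(G)}{\hat L}\le\exp\Big\{Cn^{1/3}-(1-o(1))\sum_j\beta_jv_j\Big\}$$

uniformly in $G$. Integrating against any prior $\pi$ gives the same bound for $E(q_\pi/\hat L)$. Hence $q_\pi/\hat L$ obeys this bound at one of the samples at least. Since $n^{1/3}=o(\beta_j)$, the theorem follows. ∎

**Remark.** These samples have no ties or clusters. Since $\tilde N'=(1+o(1))nf$ a.e. on the whole half-line, all their spacings satisfy $F(x_{i+1})-F(x_i)=(1+o(1))/n$.

**6. Asymptotic regret of Bayes mixtures for IFR.**

**Theorem 6.1.** *Let $0<m<M<\infty$ be fixed, and let $\varepsilon_n$ be a bounded sequence with $n^{2/3}\varepsilon_n\to\infty$. Then*

$$B(\Omega_n(\varepsilon_n))\sim\min\Big\{Vn\varepsilon_n,\ \Big(\frac{V^2n\log^2n}{32}\Big)^{1/3}\Big\}.$$

**Proof.** By (2.4) the sample means are bounded. Lemma 4.1, with the single free interval $(0,V)$ and $w_P=1$, gives the upper bound $(1+o(1))V^{2/3}c_n$. Lemma 4.2 gives the upper bound $(1+o(1))Vn\varepsilon_n$ whenever $\varepsilon_n\le1$, which includes all large $n$ for which the first term is the smaller.

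For the lower bound, let $F$ solve $F'=m(1-F)e^{VF}$ with $F(0)=0$. Then $F\in\mathscr F$, $\theta=VF$ and $f/\theta'=1/V$. Theorem 5.4, with the single interval $[0,\tau]$, gives the lower bound

$$(1-o(1))F(\tau)\min(Vn\varepsilon_n,\,V^{2/3}c_n).$$

Let $\tau\to\infty$. ∎

**Corollary 6.2.** (i) *For bounded $\varepsilon_n$, there are priors with regret $O(n^{1/3})$ on $\Omega_n(\varepsilon_n)$ if and only if $\varepsilon_n=O(n^{-2/3})$.*

(ii) *For fixed $\mu>1/m$, we have $B(\{\bar x\le\mu\})\sim V^{2/3}c_n$. This is at least $(1-o(1))(\log^2n/108)^{1/3}$ times the regret of the density $\hat L/S_n$.*

(iii) *Over all samples, $B((0,\infty)^n)=nV$ for every $n$.*

**Proof.** Part (i) follows from Lemma 4.2 and from Theorem 6.1 applied along subsequences. For (ii), the set contains $\Omega_n(m\mu-1)$ by (2.4), and Lemma 4.1 applies to it. The comparison then follows from Theorem 3.1.

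For (iii), note that $\hat L\le M^ne^{-mn\bar x}$. The point mass at the exponential distribution with rate $m$ therefore has regret at most $nV$. At $x=(t,\dots,t)$ we have $\hat L=M^ne^{-mnt}$. As $t\to\infty$, the ratio $L(G)/\hat L\le1$ tends to zero unless $r_G\equiv m$, in which case it equals $e^{-nV}$. By dominated convergence, every prior has $\lim q_\pi/\hat L\le e^{-nV}$. ∎

The next theorem shows how the regret depends on the distribution near which the samples lie.

**Theorem 6.3.** *Let $F\in\mathscr F$ have a nonconstant failure rate which is continuously differentiable on $(0,\infty)$. Suppose that $\varepsilon_n\to0$ and $n\varepsilon_n/c_n\to\kappa\in(0,\infty]$. Then*

$$\frac{B(\Omega_n(F,\varepsilon_n))}{c_n}\longrightarrow\int_{\{r'>0\}}\min\Big\{\kappa\,\frac{r'}r,\ \Big(\frac{r'}r\Big)^{2/3}f^{1/3}\Big\}\,dy.\tag{6.1}$$

**Proof.** The sums $\sum v_j\min(\kappa,p_j^{1/3})$ arising from Theorem 5.4 are lower sums for this integral, and they approach it as the intervals become short and exhaust $\{r'>0\}$. This gives the lower bound.

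For the upper bound, let $\Lambda$ be the distribution of $\theta(X)$ when $X$ has distribution $F$. Divide $(0,V)$ into $l$ equal intervals $P$, and put $w_P=\Lambda(\bar P)+\eta$ with $\eta>0$. By Lemma 2.3 with $\gamma$ small, and by (2.4), the conditions of Lemma 4.1 hold throughout $\Omega_n(F,\varepsilon_n)$ for large $n$. Declare $P$ free if $|P|^{2/3}w_P^{1/3}<\kappa|P|$, and tied otherwise. Letting $\eta\to0$ in the resulting bound, we get

$$\limsup\frac{B(\Omega_n(F,\varepsilon_n))}{c_n}\le\int_0^V\min(\kappa,g_l^{1/3})\,dz,$$

where $g_l=\Lambda(\bar P)/|P|$ on $P$.

As $l\to\infty$, $g_l$ converges almost everywhere to the density $g$ of the absolutely continuous part of $\Lambda$. Since $\int g_l\le2$, the integrands are uniformly integrable, and the bound tends to $\int_0^V\min(\kappa,g^{1/3})\,dz$. The function $\theta$ is one-to-one on $\{r'>0\}$ and maps $\{r'=0\}$ onto a null set. Hence $g(\theta)=f/\theta'$ on the image of the former set, and $g=0$ almost everywhere else. The substitution $z=\theta(y)$ gives (6.1). ∎

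**Remark.** By Theorem 6.1 of [12], the error of the MLE of $r(\xi)$, divided by $\sigma_n(\xi)=\{r'r^2/(2nf)\}^{1/3}(\xi)$, has a limit distribution which does not depend on $F$. For $\kappa=\infty$, (6.1) reads

$$B(\Omega_n(F,\varepsilon_n))\sim\tfrac14(\log n)^{2/3}\int\frac{dr}{\sigma_n}.$$

The best prior thus loses $\frac14(\log n)^{2/3}$ for each unit $\sigma_n$ by which the failure rate rises. The transition in (6.1) occurs when $\varepsilon_n$ has order $(\log n/n)^{2/3}$. This is also the order in Kiefer–Wolfowitz bounds for the distance between a cumulative estimator and its concave majorant (Durot and Lopuhaä [3]).

**7. Asymptotic regret of Bayes mixtures for DFR.** Now let $\mathscr F$ consist of the distributions whose failure rate is nonincreasing and left-continuous on $(0,\infty)$, with values in the fixed interval $[m,M]$. Define $\hat L$, $S_n$, $d$ and $B$ from this class. The results are the same, except that no bound on the sample mean is needed.

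**Theorem 7.1.** *For the DFR class, $\log S_n\le\frac32(V^2n)^{1/3}+\log(n+1)$. Theorem 6.1 holds without the assumption that $\varepsilon_n$ is bounded, and Theorem 6.3 holds with $|r'|$ in place of $r'$. Moreover,*

$$B((0,\infty)^n)\sim(V^2n\log^2n/32)^{1/3}.$$

**Proof.** We list the changes required in the preceding arguments.

In Section 2 take

$$t_z=\sup\{y>0:\theta(y)\ge z\}\quad(\sup\emptyset=0),\qquad K_z(t)=N(0,t]-me^z\int_0^tY,$$

and $\theta_G(y)=\operatorname{Leb}\{z:s_z\ge y\}$. Then (2.5) and Lemma 2.1 are unchanged. Define $\zeta_1\ge\dots\ge\zeta_n$ from the slopes of the convex minorant of the points $(j/n,\Phi_n(j/n))$, $0\le j\le n$, where $X_0=0$. Put $j(z)=\#\{j:\zeta_j\ge z\}$ and $k_z(j)=j-nme^z\Phi_n(j/n)$. The proofs of Lemmas 2.2 and 2.3 apply, with last indices in place of first indices and with the age intervals reversed.

In Section 3, $\hat L$ is the maximum of $\prod_{j=1}^n\lambda_je^{-\lambda_jD_{j-1}}$ over nonincreasing $\lambda_j\in[m,M]$. After reversal of the indices this is $H$ with $n$ variables. The factor $e^V$ is absent, and $n+1$ replaces $n$ in the count of the outer blocks.

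In Lemma 4.1 use nonincreasing sequences, and round $\hat t=\hat t_{z'}$ upward. For large $n$, only lattice points with $e^{z'}\ge\frac12$ are needed. Since $K_{z'}(\hat t)\ge K_{z'}(0)=0$, we have $\int_0^{\hat t}Y\le2n/m$. It follows that $\hat t\le2n/m$ and $\hat t\,Y(\hat t)\le2n/m$. A grid extending to $Cn$ therefore suffices, and rounding costs at most $Mn^{-2/3}(1+\hat t)Y(\hat t)=O(n^{1/3})$ at every sample. The condition $\bar x\le\mu$ can thus be dropped. In Lemma 4.2 apply Bronshtein's theorem to $My-R(y)$.

In Section 5 replace $\rho$ by $-\rho$ in the equation for $\tilde N$ and in (5.2). Use $|\theta'|$, $|d\theta|$ and $|d\theta_G|$, and take cells and parts closed on the left instead of the right. Then

$$\int\theta_G\,dU_F=\int_0^VU_F(0,t_z(G)]\,dz=-\int\rho\,|d\theta_G|+O(\log n).$$

Let $\theta_{G^*}(y)$ be the value of $\theta$ at the first point of $Z$ in $[y,\infty)$. The rest of that section is unchanged.

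Finally, in the proof of Theorem 6.1 take the distribution with $\theta=V(1-F)$. ∎
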